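# Approximation Thresholds for Multi-Weight Bin Packing with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

Points in the plane carry weight vectors with $s$ components. They are to be packed into the fewest unit bins, the points of each bin lying in one translate of a convex figure $G$. Chandra, Hirschberg and Wong obtained the ratio $s+2.8$ for squares. We study instances in which every translate of $G$ contains boundedly many points having a weight component above $1/(2s)$. For these instances, for $s=2$, and for every convex polygon with rational vertices, we determine the infimum of the ratios attainable in polynomial time, assuming $P\ne NP$. It is $8/5$ for parallelograms and $5/3$ for all other polygons. Under the same restriction, the ratio $7/4+\epsilon$ is attainable for every fixed $s$, by way of the four color theorem, and $7/4$ cannot be beaten for triangles when $s\ge3$. The lower bounds apply equally to unrestricted instances, and the bound $5/3$ holds for every convex figure other than a parallelogram. Without geometry, two resources admit the ratio $3/2+\epsilon$. The geometric constraint therefore makes the problem strictly harder to approximate.

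---

IN the multi-weight, or vector, bin-packing problem, vectors with $s$ components must be divided into as few groups as possible, each with sum at most $(1,\dots,1)$. For $s=2$ the ratio $3/2+\epsilon$ is attainable in polynomial time [5], and a smaller ratio than $3/2$ would solve the partition problem. For large fixed $s$ the best attainable ratio has order $\log s$ [4, 16].

Chandra, Hirschberg and Wong [9] added a geometric constraint, in order to model the allocation of processors to terminal stations. A station demands several resources, and stations that share a processor must be near one another. For square neighborhoods they gave a heuristic with worst-case ratio between $s+2.75$ and $s+2.8$. They asked for better algorithms.

The later work known to us treats a single resource. A reduction of Berman, Karpinski and Lingas [6], combined with the covering scheme of Hochbaum and Maass [13], gives the ratio $2.357+\epsilon$ for $s=1$. Equal weights are treated in [12], and in [3] when the available figures are prescribed. We know of no earlier lower bound above $3/2$ for two resources, and no earlier upper bound below 2.

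Formally, let $G$ be a fixed compact convex set with nonempty interior. A *$G$-figure* is a translate of $G$, and a set is *coverable* if it lies in a $G$-figure. An instance consists of rational points $a_1,\dots,a_n$ in the plane with rational weights $p_j=(p_{j1},\dots,p_{js})$, $0<p_{ji}<1$, written in binary. A *bin* is a coverable set of points whose total weight, or *load*, is at most 1 in every component. Let $M$ be the least number of bins into which the points can be partitioned.

Call a point *heavy* if some component of its weight exceeds $1/(2s)$, and *light* otherwise. An instance is *$L$-restricted* if no $G$-figure contains more than $L$ heavy points. This includes two natural cases:

(i) No station needs more than the fraction $1/(2s)$ of any resource, while the stations may be arbitrarily dense.

(ii) The weights are arbitrary, while the total demand in any one neighborhood is bounded.

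Fix $s$, $L$, $\epsilon>0$ and a convex polygon $G$ with rational vertices. For $L$-restricted instances we shall prove the following bounds on the ratio attainable in polynomial time. The lower bounds assume $P\ne NP$.

| Figure | Resources | Lower bound | Upper bound |
|---|---|---|---|
| parallelogram | $s=2$ | $8/5$ | $8/5+\epsilon$ |
| any other polygon | $s=2$ | $5/3$ | $5/3+\epsilon$ |
| triangle | $s\ge3$ | $7/4$ | $7/4+\epsilon$ |
| any polygon | $s\ge3$ | $8/5$ | $7/4+\epsilon$ |

In case (ii) the second row and the upper bound $7/4+\epsilon$ also hold for circles. Some restriction is unavoidable for large $s$, since coincident points give ordinary vector packing [16]. We have not been able to remove the restriction for $s=2$.

The constants come from a covering problem on directed graphs. When $M$ is bounded, rounding errors can be passed from bin to bin along a digraph of out-degree at most $s$, and extra bins are needed only to break its cycles. The worst cases are a 5-cycle, a 3-cycle and the complete graph on four vertices. When $M$ is large and the region is bounded, a different method packs the light points with ratio close to $3/2$.

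Several of our tools are standard: grid shifting [13], enumeration of large items followed by a basic solution of a linear program [11, 15], linear grouping [10], and shifted quadtrees [1, 8]. The four-coloring of translates is due to Cardinal and Korman [7], and for circles to Smorodinsky [17].

We first describe the algorithm and settle the case of squares with $s=2$. We then pass to other figures and to more resources.

## 1. THE ALGORITHM

In this section $G$ is a rational convex polygon or the unit circle, and $s\ge 2$. There is a family $\mathcal F$ of polynomially many $G$-figures such that every coverable set of input points lies in one of them. It is obtained in the usual way from the arrangement of the sets $a_j-G$. In particular, coverability can be tested in polynomial time.

The first procedure, FEW$(k)$, is meant for instances with $M=k$. Put
$$R=k^2s^{k+1},\qquad T=R+Rk^{sk}.$$

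(i) Choose figures $G_1,\dots,G_k\in\mathcal F$. Give each point $j$ the *list* $\{u:a_j\in G_u\}$. A point is *open* while its list has at least two members.

(ii) Perform stages $t=1,\dots,T$. In stage $t$, for each $u$, either declare $u$ *finished* or choose open points $j(t,u,1),\dots,j(t,u,s)$ that have $u$ on their lists. These points need not be distinct, and are called the *witnesses* of $u$. When all choices of the stage have been made, replace the list of each witness of $u$ by $\{u\}$. From the list of every other open point $j$, delete each $u$ that is finished or satisfies $p_{ji}>p_{j(t,u,i),i}$ for some $i$.

(iii) Find a basic solution of
$$\sum_u x_{ju}=1\ \text{ for all } j,\qquad \sum_j p_{ji}x_{ju}\le1\ \text{ for all } u,i,\qquad x\ge0,$$
with a variable $x_{ju}$ for each $u$ on the list of $j$. If $x_{ju}=1$, put $j$ in bin $u$. The remaining points are *split*. There are at most $sk$ of them, because at most $n+sk$ variables are positive.

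(iv) Try every way of reassigning the split points and the witnesses among these $k$ bins and $k$ further bins.

The procedure tries all choices in (i) and (ii), abandons those that are inconsistent or infeasible, and returns the best valid packing found. For fixed $k$ and $s$ it takes polynomial time.

The second procedure, MANY, packs light points that lie in a square box of fixed size, when $G$ is a polygon. Its guarantee is Lemma 3 below, and it is described in the appendix.

The complete algorithm has two integer parameters, $h$ and $k_0$. Let $\Delta$ be an integer at least the diameter of $G$. Form the $h$ grids of half-open boxes of side $h\Delta$ that are shifted by $(i\Delta,i\Delta)$, $0\le i<h$. In each nonempty box of each grid, run FEW$(k)$ for all $k\le k_0$. If $G$ is a polygon, also run MANY on the light points of the box and give each heavy point its own bin. Keep the best packing of each box, and return the best of the $h$ resulting packings.

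## 2. ANALYSIS OF THE ALGORITHM

We shall show that the threshold for squares with $s=2$ is $8/5$. Lemmas 1 and 3 are stated in general, for use in later sections.

DEFINITION. *Let $G_1,\dots,G_k$ be $G$-figures and $D$ a loopless digraph on $\{1,\dots,k\}$. A family of extra $G$-figures "absorbs" the arc $uv$ if its union contains $G_u\cap G_v$. It "breaks" $D$ if it absorbs an arc of every directed cycle, including those of length 2. Let $r(G,s,k)$ be the least number of extra figures that suffices to break $D$, for all choices of $G_1,\dots,G_k$ and all $D$ with out-degrees at most $s$.*

An extra copy of $G_v$ absorbs all arcs at $v$. Hence $r(G,s,k)\le k$.

LEMMA 1. *If $M=k$, then* FEW$(k)$ *uses at most $k+r(G,s,k)$ bins.*

*Proof.* Let $B_1,\dots,B_k$ be an optimal packing, and consider the following run. Choose $G_u\supseteq B_u$. In each stage declare $u$ finished if $B_u$ has no open point. Otherwise let $j(t,u,i)$ be an open point of $B_u$ with the largest $i$th component. Then no point of $B_u$ ever loses $u$ from its list, so the system in (iii) is feasible.

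Lists only shrink, which gives the following property.

(P) Suppose that at some moment after stage $t$ the point $j$ is open and has $u$ on its list. Then $u$ had witnesses in stage $t$, and $p_{ji}\le p_{j(t,u,i),i}$ for all $i$.

A witness ceases to be open, so witnesses from different stages are distinct. If $j\in B_u$ is open after stage $R$, then for each $i$ the bin $B_u$ contains $R$ points whose $i$th components are at least $p_{ji}$. Consequently,
$$\text{a point that is open after stage } R \text{ has all components at most } 1/R. \tag{1}$$

Let $\pi_t(u,i)$ be a member other than $u$ of the list of $j(t,u,i)$ at the start of stage $t$. It is undefined if $u$ is finished. There are at most $k^{sk}$ possible maps $\pi_t$. We may therefore *select* $R$ stages, all later than stage $R$, with the same map $\pi$. Let $D$ have the arcs from $u$ to $\pi(u,i)$. Choose at most $r(G,s,k)$ extra figures that break $D$, and open an empty bin for each.

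After step (iii), every witness is in its original bin. For each split point $j$, create a *request* $(j,u)$, where $u$ is any member of its final list. We serve the requests one at a time, maintaining this invariant: for each pending request $(j,u)$, the point $j$ was open, with $u$ on its list, at a moment later than all selected stages not yet used.

To serve $(j,u)$, use the latest unused selected stage $t$. Remove the witnesses $j(t,u,1),\dots,j(t,u,s)$ from bin $u$, and insert $j$. These witnesses exist by (P), and they are still in the bin because each stage is used only once. By (P), no component of the load increases.

For each removed point $j'$, choose an $i$ with $j'=j(t,u,i)$ and put $v=\pi(u,i)$. Then $a_{j'}\in G_u\cap G_v$. If the arc $uv$ is absorbed, put $j'$ in an extra bin whose figure contains it. Otherwise create the request $(j',v)$. The invariant persists, since $j'$ was open with $v$ on its list at the start of stage $t$.

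A chain of requests follows unabsorbed arcs, and these form no cycle. So a chain has at most $k$ requests. The total number of requests is at most
$$sk(1+s+\dots+s^{k-1})\le k^2s^k\le R,$$
and the selected stages do not run out. At most $k^2s^{k+1}=R$ witnesses are removed. By (1), their total weight is at most 1 in each component, so no extra bin overflows. Only split points and witnesses have been moved. Hence step (iv) examines this packing. ∎

LEMMA 2. *If $G$ is a parallelogram, then $r(G,2,k)\le 3k/5$.*

*Proof.* It suffices to find a nonempty vertex set $W$, and at most $3|W|/5$ extra figures that absorb an arc of every cycle meeting $W$. We may then delete $W$ and use induction.

(i) Suppose some vertex $u$ has out-degree at most 1. Let $W$ consist of $u$ and its out-neighbor, if there is one, and copy the figure of that out-neighbor. This uses at most $|W|/2$ figures.

(ii) Suppose two vertices $a,b$ have a common out-neighbor and do not form a 2-cycle. Let $Z$ be the set of their out-neighbors outside $\{a,b\}$, so that $|Z|\le3$. Put $W=Z\cup\{a,b\}$ and copy the figures of $Z$. Every cycle through $a$ or $b$ enters $Z$, and $|Z|/(|Z|+2)\le3/5$.

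(iii) Otherwise all out-degrees are 2, and any two vertices with a common out-neighbor form a 2-cycle. A vertex with three in-neighbors would force each of them to have out-degree at least 3. Hence all in-degrees are 2.

Let $v$ have in-neighbors $a$ and $b$. These form a 2-cycle, so the out-neighbors of $b$ are $a$ and $v$. The second in-neighbor of $a$ forms a 2-cycle with $b$, and must therefore be $v$. Symmetrically, $vb$ is an arc. Thus no arc leaves $W=\{a,b,v\}$.

Any two points of
$$(G_a\cap G_b)\cup(G_b\cap G_v)\cup(G_v\cap G_a)$$
lie in a common $G$-figure. Since $G$ is a parallelogram, the whole set lies in one $G$-figure. This single figure absorbs all arcs within $W$. ∎

LEMMA 3. *Fix a rational convex polygon $G$, the number $s$, the side of a box, and $\epsilon>0$. There is a constant $C$ such that* MANY *packs any instance of light points in such a box into at most $(3/2+\epsilon)M+C$ bins, in deterministic polynomial time.*

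The proof is in the appendix.

THEOREM 1. *Let $G$ be a rational parallelogram and $s=2$. For fixed $L$ and $\epsilon>0$, a deterministic polynomial-time algorithm packs every $L$-restricted instance into at most $(8/5+\epsilon)M$ bins.*

*Proof.* A bin of an optimal packing is split by a vertical line in at most one of the $h$ grids, and by a horizontal line in at most one. Summed over all grids, it yields at most $h+3$ pieces. So for some grid the optimal values $M_Q$ of the boxes $Q$ satisfy
$$\sum_Q M_Q\le(1+3/h)M. \tag{2}$$

A box can be covered by a bounded number of $G$-figures, so it contains a bounded number of heavy points. By Lemma 3, the packing based on MANY uses at most $(31/20)M_Q+C'$ bins, for a constant $C'$. This is at most $(8/5)M_Q$ if $M_Q\ge20C'$. Take $k_0\ge20C'$. For smaller $M_Q$, Lemmas 1 and 2 give the same bound. The theorem follows from (2), with $h$ sufficiently large. ∎

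We say that a ratio $\rho$ *cannot be beaten* if the following holds unless $P=NP$. For constants $\rho'<\rho$ and $c$, no polynomial-time algorithm guarantees $\rho'M+c$ bins, even when all points are light and each $G$-figure contains weight at most 4 in each component.

THEOREM 2. *If $G$ is a parallelogram and $s\ge2$, the ratio $8/5$ cannot be beaten.*

*Proof.* We reduce from the partition problem [14]: given positive integers $b_j$ with sum $2S$, decide whether some of them have sum $S$.

We may assume $b_j\le S/(2s)$. Indeed, pad the given list with zeros to a length $N\ge4s$, and append $N$ more zeros. Then add to every entry a number that exceeds the original sum by 1. Two parts with equal sums must now have equal cardinalities, and the answer is unchanged.

Put $\eta=1/(2S+1)$. An *$i$-gadget* is a set of coincident points with weights $2\eta b_j$ in component $i$ and zero in the others. (Zeros will be removed at the end.) Its points are light. For a yes-instance it divides into two halves of load $1-\eta$. For a no-instance it needs three bins, since $2\eta(S+1)>1$.

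Let $k$ be odd. Suppose we have locations $V_0,\dots,V_{k-1},X,Y$, and put $W_0=\{V_0,X,Y\}$ and $W_i=\{V_i\}$ for $i\ge1$. Assume the following.

(a) The sets $\{Y,V_0,V_1\}$, $\{V_{k-1},V_0,X\}$, and $\{V_i,V_{i+1}\}$ for $1\le i\le k-2$, are coverable.

(b) No $G$-figure meets more than two of the $W_i$. If it meets two, they are consecutive modulo $k$.

(c) Neither $\{X,V_1\}$ nor $\{Y,V_{k-1}\}$ is coverable.

For $i\ge1$, place a 1-gadget at $V_i$ if $i$ is odd and a 2-gadget if $i$ is even. At $V_0$ place points with weight $\eta^2b_j$ in each of components 1 and 2. At $X$ place $2s$ equal points with total weight $1-\eta/2$ in component 1. At $Y$ do the same in component 2.

For a yes-instance, use one bin for each of the $k$ sets in (a). Divide the points at each $V_i$ into two halves according to the partition. Since $\eta^2(S+1/2)=\eta/2$, every component of every load is at most $1-\eta^2/2$.

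For a no-instance, we claim that at least $(3k+1)/2$ bins are needed. Each $W_i$ with $i\ge1$ is met by at least three bins. The set $W_0$ is met by at least two, since its weight in component 1 is $1+\eta/2-\eta^2>1$. This gives at least $3k-1$ incidences between bins and sets $W_i$.

Suppose there were at most $(3k-1)/2$ bins. By (b), all these counts would be exact, and each bin would meet two consecutive sets. Let $y_i$ bins meet $W_i$ and $W_{i+1}$. Then
$$y_{i-1}+y_i=3\quad(1\le i\le k-1),\qquad y_{k-1}+y_0=2.$$
As $k$ is odd, $y_0=y_{k-1}=1$. So one of the two bins that meet $W_0$ contains a point at $V_1$, and the other a point at $V_{k-1}$. By (c), the first contains all points at $Y$ and the second all points at $X$. Each then has room only for points at $V_0$ with $\sum b_j\le S+1/2$. This yields a partition, a contradiction.

For the unit square take $k=5$ and
$$V_0=(0,2),\quad V_1=(1,1),\quad V_2=(\tfrac12,0),\quad V_3=(-\tfrac12,0),\quad V_4=(-1,1),$$
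$$X=(-1,2),\quad Y=(1,2).$$
Conditions (a)–(c) are read off from the coordinates. An affine map handles any parallelogram. It is therefore $NP$-hard to distinguish $M\le5$ from $M\ge8$.

Three adjustments complete the proof.

- Replace each zero component by $\eta^2/(2n)$, where $n$ is the number of points. Both the yes-case and the no-case survive.
- Contract the locations by a factor close to 1, and move them very slightly to rational positions. The coverable subsets are unchanged.
- Take many copies of the instance, far apart, to overcome the additive constant $c$.

By (b), each $G$-figure contains weight at most 4 in each component. ∎

## 3. GENERALIZATION TO OTHER FIGURES

The parallelogram entered the upper bound only through case (iii) of Lemma 2. We now show that for any other figure this case is a real obstruction.

LEMMA 2′. *For every $G$, $r(G,s,k)\le sk/(s+1)$.*

*Proof.* Order the vertices of $D$ uniformly at random. Copy the figure of each vertex that comes after one of its out-neighbors. A given vertex is copied with probability at most $s/(s+1)$. In each directed cycle, the vertex that comes last in the order is copied. ∎

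THEOREM 1′. *Let $s=2$, and fix $L$ and $\epsilon>0$. A deterministic polynomial-time algorithm uses at most $(5/3+\epsilon)M$ bins in each of the following cases:*

*(i) $G$ is a rational convex polygon and the instance is $L$-restricted;*

*(ii) $G$ is the unit circle and each $G$-figure contains weight at most $L$ in each component.*

*Proof.* For (i), repeat the proof of Theorem 1 with Lemma 2′ in place of Lemma 2.

For (ii), divide a box into a bounded number of coverable cells. Within a cell, merge bins for as long as possible. Any two remaining bins together have load above 1 in some component, so at most $2sL+1$ bins remain. Thus $M_Q$ is bounded by a constant, which we take as $k_0$. Lemmas 1 and 2′ and inequality (2) give the result. ∎

THEOREM 2′. *If $G$ is a convex figure other than a parallelogram and $s\ge2$, the ratio $5/3$ cannot be beaten.*

*Proof.* Sz.-Nagy [18] proved that parallelograms are the only plane convex bodies for which every family of pairwise intersecting translates has a common point. Apply this to $-G$, together with Helly's theorem. We obtain locations $V_0,V_1,V_2$ that are coverable in pairs but not all together.

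Let $F$ be a $G$-figure containing $V_0$ and $V_2$. Since $V_1\notin F$, some linear function $f$ satisfies $f(V_1)>\max_Ff$. Let $X$ minimize $f$ on $F$. Then $f(V_1)-f(X)$ exceeds $\max_Gf-\min_Gf$, so $\{X,V_1\}$ is not coverable. In the same way, choose $Y$ in a figure containing $V_0$ and $V_1$ so that $\{Y,V_2\}$ is not coverable.

Conditions (a) and (c) of the proof of Theorem 2 now hold with $k=3$. So does (b), since a figure containing $V_1$ and $V_2$ contains none of $V_0,X,Y$. That proof shows that it is $NP$-hard to distinguish $M\le3$ from $M\ge5$, and the same three adjustments apply. ∎

## 4. GENERALIZATION TO MORE RESOURCES

Lemma 2′ gives the ratio $2-1/(s+1)$, which tends to 2. Planarity stops this growth at $s=3$.

THEOREM 3. *Fix $s\ge3$, $L$ and $\epsilon>0$. In both cases (i) and (ii) of Theorem 1′, a deterministic polynomial-time algorithm uses at most $(7/4+\epsilon)M$ bins. If $G$ is a triangle, the ratio $7/4$ cannot be beaten.*

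*Proof. Upper bound.* We use the following consequence of the four color theorem [7, Theorem 4]. Any finite family of homothets of a plane convex body can be colored with four colors so that every point covered at least twice is covered by two members of different colors.

Color $G_1,\dots,G_k$ in this way, giving a repeated figure a color different from that of its first occurrence. Copy all figures outside a largest color class. The copies cover every intersection $G_u\cap G_v$ with $u\ne v$. Thus $r(G,s,k)\le3k/4$ for every $s$. The rest of the argument is as in Theorems 1 and 1′.

*Lower bound.* All triangles are affinely equivalent. We work in the plane $x_1+x_2+x_3=0$, with $G=\{x:x_1,x_2,x_3\le1\}$. A finite set is coverable exactly when the maxima of the three coordinates over the set have sum at most 3.

Let $P_i$ have coordinate $i$ equal to $-2$ and the other two equal to 1. Represent the edges of the complete graph on $\{0,1,2,3\}$ by locations: the edge $0i$ by $P_i$, and the edge disjoint from it by $-P_i$. The sum of the coordinate maxima is then

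- 3 for the three edges at a vertex;
- 4 for two disjoint edges;
- 4 or 6 for the edges of a 3-cycle.

Hence a set of edges is coverable exactly when the edges have a common vertex.

Place an $i$-gadget at each of $P_i$ and $-P_i$. For a yes-instance, use one bin for each vertex and give it half of each incident gadget. Its three gadgets use different components, so four bins suffice.

For a no-instance, assign each bin to a vertex common to its edges. Let $y_u$ bins be assigned to $u$. Each gadget needs three bins, so $y_u+y_v\ge3$ for all $u\ne v$. The sum of the $y_u$ is at least 9, 7 or 8 according as their minimum is 0, 1 or larger. It is therefore $NP$-hard to distinguish $M\le4$ from $M\ge7$. The three adjustments from Theorem 2 apply again. ∎

## 5. CONCLUDING REMARKS

For two resources and $L$-restricted instances, we have found the approximation threshold of every rational convex polygon. Parallelograms are strictly easier than all the others. For any fixed number of resources, under the same restriction, no such polygon is harder than a triangle.

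The main open question is whether $8/5$ and $5/3$ remain attainable for $s=2$ with arbitrary weights. Lemma 1 already allows arbitrary weights, so only Lemma 3 needs to be extended. For $s\ge3$ we leave the threshold of the square between $8/5$ and $7/4$. Finally, our algorithms have polynomial running times of very high degree, and our reductions use weights of high precision. Practical methods and low-precision weights both remain to be studied.

## APPENDIX

**Proof of Lemma 3.** Scale the plane so that $G$ has integer vertices. Let $1/\epsilon$ be an integer at least $8s$. Constants in $O(\cdot)$ depend only on $G$, $s$ and the size of the box. The letter $C$ denotes constants that may also depend on $\epsilon$. It suffices to obtain $(3/2+O(\epsilon))M+C$ bins.

A slight contraction, followed by a much smaller perturbation, preserves the coverable sets. Polynomially many bits suffice for this, since the least dilation of $G$ that covers a set is the value of a linear program. We may therefore assume that no two input points are congruent modulo $\mathbb Z^2$.

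Let side $d$ of $G$ have integer outer normal $\nu_d$, and put
$$\theta_{jd}=\langle\nu_d,a_j\rangle-\max_{x\in G}\langle\nu_d,x\rangle.$$
Then $a_j\in t+G$ if and only if
$$\theta_{jd}\le\langle\nu_d,t\rangle\quad\text{for every side } d. \tag{3}$$

By compactness there is a $\kappa>0$ with the following property. Every $x\in G$ has a vertex, called its *corner*, such that the lines of all sides not incident with that vertex are farther than $\kappa$ from $x$. Divide the box into $O(1)$ coverable *cells* of diameter at most $\kappa$.

The *mass* of point $j$ is $m_j=\sum_ip_{ji}\le1/2$. The total mass $m$ is at most $sM$. The *price* of $j$ is $\min\{1/(2s),2m_j\}$.

Any set of points can be packed into a number of bins equal to its total price plus $O(1)$. To do so, work within each cell. Pack the points of price $1/(2s)$ in batches of $2s$, and pack the others by first fit according to mass. We may thus *drop* points by paying their price. The *cost* of a partial packing is its number of bins plus the price of what is dropped. Fractions of points are priced proportionally.

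Steps 1–4 transform an optimal packing, with figures from $\mathcal F$, into a structured one of cost $(3/2+O(\epsilon))M+C$. Step 5 shows how to find a packing that is nearly as good.

**Step 1. Rounding the weights.** Call $j$ *big* if $m_j>\epsilon$, and *small* otherwise. Its *amount* $\alpha_j$ is 1 if it is big and $m_j$ if it is small. Thus $\alpha_j\le m_j/\epsilon$, and the price of $j$ is at most $2\alpha_j$.

Round the components of $p_j/\alpha_j$ up to multiples of $\epsilon^2/(2s^2)$, obtaining a vector $v_j$. The *rounded weight* of $j$ is $\alpha_jv_j$. Its *type* consists of $v_j$ and the label big or small. The number $\tau$ of possible types is a constant. A bin holds a total amount of at most $s/\epsilon$, so rounding raises each component of its load by at most $\epsilon/(2s)$.

Suppose component $i$ of a bin has load above $1-\epsilon/(2s)$. Its points with $p_{ji}<m_j/(2s)$ contribute at most $1/2$ to this load. The other points therefore have mass at least $\epsilon$. Among them choose either one big point, or small points of total mass between $\epsilon$ and $2\epsilon$. The chosen set has $i$th load at least $\epsilon/(2s)$, and its price is at most $\max\{1/(2s),4\epsilon\}=1/(2s)$.

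Drop these sets, for all such components of all bins. The packing is now feasible for the rounded weights, and its cost is at most $3M/2$.

**Step 2. Tight and loose points.** Let the packed point $j$ lie in a bin with figure $t_j+G$, and let $c_j$ be the corner of $a_j-t_j$. Let $S_j$ be the segment from $t_j$ to $a_j-c_j$. For each of the two sides $d$ at $c_j$, the map $\langle\nu_d,\cdot\rangle$ takes $S_j$ onto the interval
$$I_{jd}=[\theta_{jd},\langle\nu_d,t_j\rangle].$$
The *$d$-depth* of $j$ is the mass of all input points $j'$ with $\theta_{j'd}\in I_{jd}$. The *depth* of $j$ is the larger of these two values.

Fix an odd integer $q\ge1/\epsilon$. For a positive integer $K$ define
$$A=qK/\epsilon,\qquad B=A/\epsilon^4,\qquad K'=\tau B/\epsilon.$$
Starting from $K=1$ and repeatedly replacing $K$ by $K'$ gives $1/\epsilon$ disjoint intervals $(K,K']$. For one of them, the points with depth in $(K,K']$ have mass at most $\epsilon m$. Fix this $K$ and drop those points. Call a remaining point *tight* if its depth is at most $K$, and *loose* if its depth exceeds $K'$.

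**Step 3. Blocks.** Consider the nested grids of half-open squares of side $2^{-l}$, $l\ge0$, all shifted by $(i/q,i/q)$ for one $i\in\{0,\dots,q-1\}$. Say that $j$ is *badly cut* if the ends of $S_j$ lie in different squares of some side $2^{-l}>q|S_j|$.

As $q$ is odd, the vertical lines of level $l$, taken over all $q$ shifts, are distinct and spaced $2^{-l}/q$ apart. The same holds for the horizontal lines. Because the grids are nested, only the finest level with $2^{-l}>q|S_j|$ matters. Each point is therefore badly cut for at most two shifts. Fix a shift for which the badly cut points have mass at most $2m/q$, and drop them.

Now work modulo $\mathbb Z^2$. While the input points not yet assigned to blocks have mass above $A$, choose a minimal grid square in which such points have mass above $A$. *Mark* that square, and let its unassigned points form a *block*. The points left at the end form a last block. Each block has mass at most $4A$, and at most $m/A$ squares are marked. This takes polynomial time, since the input points are distinct modulo $\mathbb Z^2$.

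An arbitrary location belongs to the block of the first marked square containing it, or to the last block if there is no such square. A bin with figure $t+G$ is *owned* by the block of $t$.

We claim that the remaining tight points whose bins are owned by another block have mass $O(\epsilon m)$. Let $j$ be such a point. Since $c_j\in\mathbb Z^2$, the two ends of $S_j$ belong to different blocks. Hence some marked square $Q$, of side $\sigma$, contains exactly one of them modulo $\mathbb Z^2$. As $j$ is not badly cut, $|S_j|\ge\sigma/q$.

The two normals at $c_j$ are linearly independent. So for one of the two sides $d$ at $c_j$, the interval $I_{jd}$ has length at least a constant times $\sigma/q$. It also meets the projection of an integer translate of $Q$, and only $O(1)$ translates are near enough to the box to occur. Thus for each $Q$ there are $O(q)$ pairs $(d,z)$ such that every point charged to $Q$ has $z\in I_{jd}$ for one of the pairs, with $d$ a side at $c_j$.

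For a fixed pair $(d,z)$, take the point $j$ with least $\theta_{jd}$ among these tight points. Its interval $I_{jd}$ contains $\theta_{j'd}$ for all the others, so their total mass is at most $K$. Summing over the pairs and the marked squares gives $O(qKm/A)=O(\epsilon m)$, as claimed. Drop these points.

Finally, if the tight points left in a bin have mass below $\epsilon$, drop them and transfer the bin to an empty block of its own. For this purpose we add $n$ empty blocks. The dropped mass is at most $\epsilon M$. Every tight point now belongs to the block that owns its bin, and each block owns at most $4A/\epsilon$ bins.

**Step 4. Groups.** For each side $d$, scan the values $\theta_{jd}$ in increasing order. Place a *cut* at each value where the mass seen since the previous cut first exceeds $K'$. There are at most $m/K'$ cuts, and every interval containing mass above $K'$ contains a cut. The cuts divide the line into *$d$-slabs*, each closed on the right.

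For each ordered pair $(d,e)$ of adjacent sides, partition the input points into *classes* according to cell, type and $d$-slab. Altogether there are
$$O(\tau m/K'+\tau)=O(\epsilon m/B+\tau)$$
classes. Sort each class by increasing $\theta_{je}$, and divide it into consecutive *groups* with amounts in $[B,B+1)$, allowing the last group to be smaller. The total number $g$ of groups satisfies
$$g=O\big(m/(\epsilon B)+\tau\big). \tag{4}$$

For each loose point $j$, name the sides at $c_j$ as $d$ and $e$ so that its $d$-depth exceeds $K'$. Associate $j$ with its class for the pair $(d,e)$. We observe:

(∗) Every earlier group of this class lies entirely in $t_j+G$.

Indeed, (3) holds for side $e$ by the sorting. It holds for side $d$ because $I_{jd}$ contains a cut, and so the whole slab lies at or below $\langle\nu_d,t_j\rangle$. It holds for all other sides because the points lie in the cell of $a_j$.

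In each class, lay the associated loose points along a line in sorted order, as consecutive intervals of lengths $\alpha_j$. Move the material at position $x$ into the bin that formerly held the material at position $x+B+1$. Drop whatever has no such destination.

No rounded load increases, since a class has a single type. Big points move whole, since $B$ is an integer. Each piece replaces material from a later group. By (∗), the figure that receives a piece contains the piece's entire group. The dropped amount is at most $B+1$ per class, for a total price of $O(\epsilon m)+C$.

**Step 5. The procedure MANY.** The blocks and groups depend only on the input, on $K$, and on the shift. The procedure tries the constantly many choices of the last two.

A *plan* for a block consists of the following.

- It opens at most $4A/\epsilon$ bins, each with a figure from $\mathcal F$.
- It divides each point of the block among three kinds of destination: an opened bin whose figure contains the point, *export* to a group containing the point, and dropping. Big points are not divided.
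- For each opened bin, and each group lying entirely in its figure, it specifies a nonnegative amount to be *imported*. This amount is an integer if the type is big.

The rounded load of each opened bin, including imports, must be at most 1 in each component. The cost of a plan is its number of bins plus the price of what it drops.

A choice of one plan per block is *balanced* if, for each group, the total amount exported is at most the total amount imported. Steps 1–4 provide a balanced choice of cost at most $(3/2+O(\epsilon))M+C$. In it, tight points stay in the bins of their own blocks, and loose points are exported.

A block has at most $4A/\epsilon$ big points. A bin imports a total amount of at most $s/\epsilon$, since the components of each $v_j$ have sum above $\epsilon$. So a block has only polynomially many choices for its figures, the destinations of its big points, and its big imports. For each such choice, the plans form an explicitly given polytope.

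Allow every block a convex combination of plans, and minimize the total cost subject to balance. This is a linear program of polynomial size, with one scaled copy of each polytope [2]. Its solution represents each block as a combination of polynomially many plans.

Keep those plans fixed and optimize their coefficients again, taking a basic solution. There is one equation per block, and there are $g$ balance constraints. Hence at most $g$ blocks use more than one plan. Cancel these blocks, opening none of their bins and dropping all their points.

The cancelled points have mass at most $4Ag$, and the lost imports have total amount at most $4sAg/\epsilon^2$. Restore balance by dropping the excess exports. In a big group the excess is a whole number of points. By (4), the added cost is
$$O(gA/\epsilon^2)=O\big(mA/(\epsilon^3B)\big)+C=O(\epsilon m)+C.$$

Deliver the exports of each group to the bins that import it, keeping big points whole. Each of these figures contains the whole group. We obtain a partial packing into $N=O(M)+C$ bins in which only small points are divided.

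Fix the figures and the big points. Reassign the small points by a basic optimal solution of the linear program that minimizes the dropped price, subject to the $sN$ capacity constraints. At most $sN$ small points remain divided. Drop them, at a total price of at most $2\epsilon sN$.

Finally, pack all dropped points cell by cell. True weights do not exceed rounded weights, so every bin is valid. The number of bins is at most $(3/2+O(\epsilon))M+C$. ∎
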